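\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\TV}[1]{\|#1\|_{TV}}

\begin{document}
\title{Elastic step-sizes for explicit stabilised proximal Markov chain Monte Carlo under hard constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The step-size $\delta$ of the proximal SK-ROCK sampler is chosen by a linear stability analysis. We ask which of the stable step-sizes treat a hard constraint correctly. For targets with a convex Lipschitz potential on an arbitrary convex body, the answer is a discrete set. Let $a\in(0,4)$ be the normalised ratio of $\delta$ to the Moreau--Yosida parameter. As $\delta\to0$ and the number of stages tends to infinity with $a$ fixed, one iteration moves the target by $o(\sqrt\delta)$ in total variation if and only if $a=4\sin^2(\pi/2m)$ for an integer $m\ge2$. At these ratios the stages bounce elastically off a flat wall. At the maximal recommended step-size they bounce with a random restitution between about $1/3$ and $3$. For a fixed uniform target and a warm start, an elastic ratio gives accuracy $\varepsilon$ with $\tilde O(\varepsilon^{-1})$ projections. Any other fixed ratio, with $\delta$ below a threshold, can need $\Omega(\varepsilon^{-2})$ iterations to hold that accuracy at two consecutive iterates. For the undamped method with a random number of stages we also prove a dimension-explicit warm-start bound, which is $\tilde O(d^2/\varepsilon)$ for the uniform law on an isotropic convex body.
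\end{abstract}

\section{Introduction}
Bayesian imaging models often confine the unknown to a convex set, for example a box of admissible intensities. Proximal Markov chain Monte Carlo (MCMC) methods replace such a constraint by its Moreau--Yosida envelope, a quadratic penalty of stiffness $1/\lambda$, and discretise the resulting Langevin diffusion \cite{DMP,BDMP}. Accuracy requires a small $\lambda$, and the Euler discretisation, known as MYULA, then has to take steps of order $\lambda$.

Pereyra, Vargas and Zygalakis \cite{PVZ} proposed to use the SK-ROCK scheme \cite{AAV} instead. With $s$ gradient evaluations it is linearly stable for steps up to about $2s^2\lambda$. They analysed Gaussian targets and recommended a step-size close to the stability limit. Their one-dimensional experiments contain a curious asymmetry. For the Laplace distribution, passing from MYULA to SK-ROCK with $15$ stages lowers the Kullback--Leibler error from $0.048$ to $0.010$. For the uniform distribution it raises the error from $0.013$ to $0.039$ \cite[Tables 1 and 2]{PVZ}.

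This suggests a question that a Gaussian analysis cannot answer. What happens when the stages of SK-ROCK hit a constraint, and which step-sizes handle the collision correctly?

We show that the stages bounce off the boundary like a particle. In general the bounce multiplies the normal velocity by a random factor, whose law does not improve as $\lambda\to0$. This creates a boundary layer of width $\sqrt\delta$, much wider than the layer of width $\sqrt\lambda$ due to the smoothing. The factor is identically one for a discrete sequence of step-sizes. For small $\lambda$ and large $s$ these are approximately $1/2,\ 1/4,\ 0.146,\dots$ times the stability limit. We prove that at these step-sizes the cancellation survives curvature, corners, damping and a non-smooth Lipschitz prior. This leads to what are, to our knowledge, the first accelerated convergence bounds for SK-ROCK on non-Gaussian targets.

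Section \ref{sec:problem} describes the models, the method and earlier work. Section \ref{sec:results} states the results, Section \ref{sec:example} gives a closed-form illustration, and Section \ref{sec:discussion} discusses limitations. The proofs are in Appendices \ref{app:flat}--\ref{app:mixing}.

\section{Problem statement}\label{sec:problem}
\subsection{Constrained log-concave models}
We consider densities on $\R^d$ of the form
\begin{equation}\label{eq:model}
\pi(x)\propto e^{-f(x)-g(x)},\qquad g=g_0+\iota_{\cS},
\end{equation}
where $\iota_{\cS}$ is $0$ on $\cS$ and $+\infty$ elsewhere. Throughout we assume the following.
\begin{enumerate}
\item $\cS$ is closed and convex, and $\mathbb B(r)\subset\cS\subset\mathbb B(R)$, where $\mathbb B(r)$ is the ball of radius $r>0$ about the origin. No boundary regularity is required.
\item $f$ and $g_0$ are convex and Lipschitz on $\R^d$, with Lipschitz constants summing to at most $G$, and $\nabla f$ is $L_f$-Lipschitz.
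\end{enumerate}
Thus $g_0$ can be a total-variation or $\ell_1$ prior. A Gaussian likelihood is covered once the squared residual is continued linearly beyond its range on $\cS$, which leaves $\pi$ unchanged. We put
\[
B=(d+GR)/r\ \ge G,
\]
and write $C_P$ for an upper bound on the Poincar\'e constant of $\pi$. We use $\TV{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$, and $\tilde O$ hides logarithmic factors.

\subsection{The proximal SK-ROCK method}
Let $g^\lambda$ be the Moreau--Yosida envelope of $g$, and let
\[
F(x)=-\nabla f(x)-\nabla g^\lambda(x)=-\nabla f(x)-\lambda^{-1}\big(x-\operatorname{prox}^\lambda_g(x)\big).
\]
Fix $s\ge1$ and a damping parameter $\eta\in[0,1/2]$. With $T_j$ the Chebyshev polynomials of the first kind, set
\[
\omega_0=1+\frac{\eta}{s^2},\qquad \omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)},\qquad t_j=T_j(\omega_0),\qquad \tau=\sqrt{2\delta}.
\]
One iteration of \cite[Algorithm 1]{PVZ} draws $Z\sim\mathcal N(0,I_d)$ and maps $x_0$ to $x_s$ by
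\begin{equation}\label{eq:skrock}
\begin{split}
x_1&=x_0+\frac{\omega_1}{\omega_0}\,\delta F\Big(x_0+\frac{s\omega_1}{2}\tau Z\Big)+\frac{s\omega_1}{\omega_0}\,\tau Z,\\
t_{j+1}x_{j+1}&=2\omega_1\delta\, t_jF(x_j)+2\omega_0t_jx_j-t_{j-1}x_{j-1},\qquad 1\le j<s.
\end{split}
\end{equation}
We denote this Markov kernel by $P$. The quantities that matter below are
\begin{equation}\label{eq:a}
a=\frac{2\omega_1\delta}{\lambda},\qquad h=\frac{\tau}{s},\qquad \beta=hB .
\end{equation}
We call $a$ the \emph{ratio}. In \cite{PVZ}, $\eta=0.05$ and the maximal step-size is
\[
\delta_s^{max}=\frac{(s-\frac12)^2(2-\frac43\eta)-\frac32}{L_f+1/\lambda}.
\]
As $s\to\infty$ and $\lambda\to0$, its ratio tends to $4(1-\frac23\eta)\sqrt{2\eta}\coth\sqrt{2\eta}\approx3.995$.

\subsection{Limitations of existing analyses and related work}
The convergence analysis in \cite{PVZ} is for Gaussian targets. For MYULA on a convex body, Brosse et al.\ \cite{BDMP} proved a total-variation complexity, from a point start, that scales as $d^5$ and $\varepsilon^{-6}$. This improved on the bounds for projected Langevin Monte Carlo in \cite{BEL}. The penalised kinetic method of \cite{GHZ}, which allows non-convex potentials, has a bound of order $\varepsilon^{-7}$. Xin and Zhang \cite{XZ} recently obtained near-linear dependence on $1/\varepsilon$ for MYULA, but they assume that $g$ is globally Lipschitz, which excludes constraints. Methods with a rejection step do better in $\varepsilon$. For the uniform law and a warm start, \cite{KVZ} needs about $d^2C_P/r^2$ membership queries, up to logarithms. Our comparison class is that of unadjusted proximal methods.

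Several ideas that we use have precedents. Neal \cite{Neal} derives reflection in Hamiltonian Monte Carlo as the limit of a steep penalty, and \cite{LST} analyses Langevin integrators that locate each collision. Erratic restitution is a known defect of time-stepping in contact mechanics \cite{KP}. For $a=2$, $\eta=0$ and $G=0$, the second line of \eqref{eq:skrock} reads $x_{j+1}=2\operatorname{proj}_{\cS}(x_j)-x_{j-1}$, which is the elastic impact scheme of Paoli and Schatzman \cite{PS}. The scalar recurrence \eqref{eq:flat} below belongs to a family studied by Lagarias and Rains \cite{LR}. Special parameters and piecewise conic invariant curves already appear there, and we do not claim the existence of a scalar invariant as new.

Our mixing proof adapts the space-time Poincar\'e method of Cao, Lu and Wang \cite{CLW}, which Eberle and L\"orler \cite{EL} extended to continuous billiard dynamics in smooth convex domains. Bou-Rabee \cite{BR} combines random durations with restricted conductance for Metropolis-adjusted Hamiltonian Monte Carlo on smooth targets.

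\section{Proposed choice of step-size}\label{sec:results}
\subsection{Collisions with a flat wall}
Define $h_j=\tau s\omega_1/(t_jt_{j+1})$, $k_j=ht_j^2$ and $p_j=(x_{j+1}-x_j)/h_j$. Then \eqref{eq:skrock} becomes
\begin{equation}\label{eq:leap}
p_0=Z+\frac h2F\Big(x_0+\frac{s\omega_1}{2}\tau Z\Big),\qquad x_{j+1}=x_j+h_jp_j,\qquad p_j=p_{j-1}+k_jF(x_j),
\end{equation}
and $\sum_{j<s}h_j=\tau$ (see Appendix \ref{app:flat}). An iteration is therefore a leapfrog trajectory of duration $\sqrt{2\delta}$, with $h_j=k_j=h$ when $\eta=0$.

When $\eta=G=0$, the rescaled height of the stages above a flat wall obeys
\begin{equation}\label{eq:flat}
y_{j+1}=2y_j-y_{j-1}-a\,y_j^+,\qquad y_0=\theta-1,\quad y_1=\theta .
\end{equation}
Here the particle arrives with unit speed, and $\theta\in(0,1)$ is the phase at which it crosses the wall.

\begin{proposition}\label{prop:flat}
Let $a=4\sin^2(\varphi/2)$ with $\varphi\in(0,\pi)$. In \eqref{eq:flat}, the difference $y_j-y_{j+1}$ is eventually equal to a constant $\chi(\theta)>0$. If $\theta$ is uniform on $(0,1)$, then $\chi$ is uniform on $[1/\chi_a,\chi_a]$, where
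\[
\chi_a=\frac{\cos\big((\{\pi/\varphi\}-\frac12)\varphi\big)}{\cos(\varphi/2)}
\]
and $\{\cdot\}$ is the fractional part. In particular $\chi_a=a-1$ for $2\le a<4$, and $\chi_a=1$ if and only if
\begin{equation}\label{eq:elastic}
a=a_m:=4\sin^2\frac{\pi}{2m}\quad\text{for an integer }m\ge2 .
\end{equation}
\end{proposition}

We call the ratios \eqref{eq:elastic} \emph{elastic}. The largest is $a_2=2$, which corresponds to $\delta=\lambda/\omega_1\approx s^2\lambda$. This is the step-size that we propose.

\subsection{Bias on a general convex body}
Near a curved boundary or a corner a collision is not exactly elastic, and a grazing collision may last for many stages. The first theorem shows that these effects are of second order on average.

\begin{theorem}\label{thm:upper}
Let $a=a_m$, $\lambda L_f<1$ and $\beta\le1/2$. Then
\[
\TV{\pi P-\pi}\le C\big(\beta+s\beta^2\log(1/\beta)+\eta\,\delta\, GB\big),
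\]
where $C$ depends only on $m$.
\end{theorem}

Recall that $\beta=\sqrt{2\delta}B/s$. If the target is uniform or the method is undamped, the bound is $O(s^{-1}\log s)$ for every fixed $\delta$, however large. At the other ratios, adding stages does not remove the bias. Let $\bar\Phi$ be the standard Gaussian tail function, let $\chi$ be uniform on $[1/\chi_a,\chi_a]$, and put
\begin{equation}\label{eq:q}
q_a(y)=\E\big[\chi^{-1}\bar\Phi(y/\chi)\big]-\bar\Phi(y),\qquad c(a)=\int_0^\infty q_a(y)^+\,dy .
\end{equation}

\begin{theorem}\label{thm:lower}
Fix $\pi$ and $\eta$. If $\delta\to0$, $s\to\infty$ and $a\to a_*\in(0,4)$, then
\begin{equation}\label{eq:lower}
\liminf\frac{\TV{\pi P-\pi}}{\sqrt{2\delta}}\ \ge\ c(a_*)\int_{\partial\cS}\pi\,d\mathcal H^{d-1},
\end{equation}
and $c(a_*)>0$ unless $a_*$ is elastic. For each fixed non-elastic $a\in(0,4)$ there are $c,\delta_0>0$ such that $\TV{\pi P-\pi}\ge c\sqrt\delta$ for all $s\ge1$ and all $\delta\le\delta_0$.
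\end{theorem}

The bound \eqref{eq:lower} applies in particular to $\delta=\delta_s^{max}$ with $\eta=0.05$. For any law $\mu$,
\begin{equation}\label{eq:two}
\TV{\pi P-\pi}\le\TV{\mu-\pi}+\TV{\mu P-\pi},
\end{equation}
so the lower bounds also hold, up to a factor $2$, for the distance from $\pi$ to any invariant law of $P$. The two theorems together answer our question.

\begin{corollary}
Fix $\pi$, $\eta$ and $a\in(0,4)$. Then $\TV{\pi P-\pi}=o(\sqrt\delta)$ as $\delta\to0$ and $s\to\infty$ if and only if $a$ is elastic.
\end{corollary}

\subsection{Computational complexity}
The distinction changes the exponent of the cost, with the iteration \eqref{eq:skrock} left as it is.

\begin{corollary}\label{cor:cost}
Let $\pi$ be uniform on $\cS$, with $f=g_0=0$. Fix $\eta$ and $a\in(0,4)$, and let $\varepsilon\le1/4$. The constants below are independent of $\varepsilon$.
\begin{enumerate}
\item[(i)] Let $a$ be elastic. Fix $\delta>0$ and a law $\mu\le M\pi$. There are $n$ and $s$ with $ns=O(\varepsilon^{-1}\log^3(1/\varepsilon))$ such that $\TV{\mu P^k-\pi}\le\varepsilon$ for $n\le k\le2n$.
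\item[(ii)] Let $a$ be non-elastic, let $\delta\le\delta_0$ and $s\ge1$ be arbitrary, and let $\mu$ be uniform on $\mathbb B(r/4)$. If $\TV{\mu P^k-\pi}\le\varepsilon$ for $k=n$ and $k=n+1$, then $n=\Omega(\varepsilon^{-2})$.
\end{enumerate}
\end{corollary}

The constant in (i) may be exponential in $d$. To obtain a polynomial bound for all models \eqref{eq:model}, we remove the damping and randomise the number of stages. Fix $h$ and $\lambda=h^2/a_m$. Let $P_s$ be the kernel \eqref{eq:skrock} with $s$ stages, $\eta=0$ and $\delta=s^2h^2/2$, so that every $P_s$ has ratio $a_m$. Put
\[
\mathcal P=\frac12\,\mathrm{Id}+\frac1{2N}\sum_{s=1}^NP_s .
\]

\begin{theorem}\label{thm:mixing}
There are $K,C,c>0$, depending only on $m$, with the following property. If $\lambda L_f<1$, $\beta\le1/2$ and $N=\lceil K\sqrt{C_P}/h\rceil$, then for every law $\mu\le M\pi$ and every $n\ge1$,
\[
\TV{\mu\mathcal P^n-\pi}\le M\Big(e^{-cn}+Cn\,\big(d+B\sqrt{C_P}\big)\,\beta\log(1/\beta)\Big).
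\]
Consequently, for a suitable $h$, accuracy $\varepsilon\in(0,1/2)$ is reached with
\[
\tilde O\Big(\sqrt{L_fC_P}+\frac{M\,(d^2+B^2C_P)}{\varepsilon}\Big)
\]
evaluations of $\nabla f$ and $\operatorname{prox}_g^\lambda$.
\end{theorem}

The first term is the square root of a condition number, as in the Gaussian analysis of \cite{PVZ}. An isotropic convex body has $r\ge1$ and $C_P=O(\log d)$ \cite{Kl}, so the cost for its uniform law is $\tilde O(Md^2/\varepsilon)$. The powers of both $d$ and $1/\varepsilon$ are lower than in \cite{BDMP}, although we need a warm start and \cite{BDMP} does not.

\section{A one-dimensional illustration}\label{sec:example}
The mechanism can be checked by hand. For $a=2$, the recurrence \eqref{eq:flat} gives $\theta-1,\ \theta,\ 1-\theta,\ -\theta$, so the exit speed is $1$ for every phase. For $a=3$ the exit speed is $1/2$ at $\theta=1/2$ and tends to $2$ as $\theta\to1$.

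The table below evaluates three closed-form quantities. The first is $\chi_a$. The second is $\E\chi^2=(\chi_a^2+1+\chi_a^{-2})/3$, the mean factor by which a bounce multiplies the normal kinetic energy. The third is the value of the profile \eqref{eq:q} at the wall,
\begin{equation}\label{eq:q0}
q_a(0)=\frac{\log\chi_a}{\chi_a-1/\chi_a}-\frac12\qquad(\chi_a>1).
\end{equation}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}\hline
Ratio $a$ & $1$ & $1.5$ & $2$ & $3$ & $3.995$\\ \hline
$\chi_a$ & $1$ & $1.25$ & $1$ & $2$ & $2.995$\\
$\E\chi^2$ & $1$ & $1.07$ & $1$ & $1.75$ & $3.36$\\
$q_a(0)$ & $0$ & $-0.004$ & $0$ & $-0.038$ & $-0.088$\\ \hline
\end{tabular}
\end{center}
The effect is not monotone in the step-size, and it is strongest at the stability limit. These are limiting quantities, and we do not claim that they reproduce the finite-sample figures of \cite{PVZ}.

\section{Discussion and conclusion}\label{sec:discussion}
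Linear stability allows an interval of step-sizes for SK-ROCK, and a hard constraint singles out a discrete subset of it. Choosing $\delta=\lambda/\omega_1$ gives up about a factor of two in step-size when $\lambda L_f$ is small, and it removes the one-step boundary error of order $\sqrt\delta$.

The results have three main limitations. The lower bound is proved only for small $\delta$. The upper bounds concern a finite number of iterations from a warm start, and we do not bound the bias of the invariant law at an elastic ratio. Finally, the constraint set is compact and the potential is Lipschitz, so a positivity constraint with an unbounded range is not covered.

\appendix
\section{The leapfrog form and the flat wall}\label{app:flat}
Since $2\omega_0t_j=t_{j+1}+t_{j-1}$, the second line of \eqref{eq:skrock} reads
\[
t_{j+1}(x_{j+1}-x_j)=t_{j-1}(x_j-x_{j-1})+2\omega_1\delta t_jF(x_j).
\]
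Multiplying by $t_j/(\tau s\omega_1)$ gives the update of $p_j$ in \eqref{eq:leap}, and the first line gives $p_0$. Write $\omega_0=\cosh\vartheta$, so that $t_j=\cosh j\vartheta$ and $s\vartheta\le\sqrt{2\eta}$. The identity $\tanh(j+1)\vartheta-\tanh j\vartheta=\sinh\vartheta/(t_jt_{j+1})$ gives
\[
\sum_{j<s}\frac1{t_jt_{j+1}}=\frac{\tanh s\vartheta}{\sinh\vartheta}=\frac1{s\omega_1},
\]
that is, $\sum_{j<s}h_j=\tau$. The same formulas give
\begin{equation}\label{eq:coef}
s^2\omega_1,\ \frac{h_j}h,\ \frac{k_j}h=1+O(\eta),\qquad
\frac{h_jk_j}{a\lambda},\ \frac{h_{j-1}k_j}{a\lambda}=1+O\Big(\frac\eta s\Big),\qquad a\lambda=s^2\omega_1h^2 .
\end{equation}
All five of these ratios are bounded above and below by positive universal constants.

\begin{proof}[Proof of Proposition \ref{prop:flat}]
Put $S_j=\sin(j\varphi)/\sin\varphi$. Then $S_{j+1}=(2-a)S_j-S_{j-1}$ and $S_j^2-S_{j-1}S_{j+1}=1$. As long as $y_1,\dots,y_{j-1}\ge0$, we have $y_j=\theta S_j+(1-\theta)S_{j-1}$.

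Let $m=\lfloor\pi/\varphi\rfloor$. Then $y_1,\dots,y_m>0$ and $S_m\ge0>S_{m+1}$, and the sum-to-product formula gives $S_m-S_{m+1}=\chi_a$. The value $y_{m+1}$ decreases in $\theta$ and vanishes at $\theta_*=S_m/\chi_a$. For $\theta\ge\theta_*$ the particle has left the wall at step $m+1$, and $\chi=y_m-y_{m+1}$. If $\theta_*>0$, then on $[0,\theta_*]$ the value $y_{m+2}$ is affine in $\theta$ and negative at both ends, so $\chi=y_{m+1}-y_{m+2}$.

Thus $\chi$ is affine on each side of $\theta_*$. It equals $\chi_a$ at $\theta=0$ and $\theta=1$, and
\[
\chi(\theta_*)=y_m=(S_m^2-S_{m-1}S_{m+1})/\chi_a=1/\chi_a .
\]
Each affine piece maps onto $[1/\chi_a,\chi_a]$, so $\chi$ is uniform there. The formula for $\chi_a$ shows that it equals $1$ exactly when $\pi/\varphi$ is an integer. For $a>2$ we have $m=1$ and $\chi_a=S_1-S_2=a-1$.
\end{proof}

At an elastic ratio, the speed of free flight extends to a conserved energy inside the wall. The monotonicity in (ii) below is what will allow us to use the convexity of $\cS$.

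\begin{lemma}\label{lem:psi}
Let $a=a_m$. There is a symmetric, locally Lipschitz function $\Psi:\R^2\to[0,\infty)$, vanishing unless both arguments are positive, such that $\Psi$ and $H(y,y')=\frac12(y'-y)^2+\Psi(y,y')$ satisfy:
\begin{enumerate}
\item[(i)] $H(y,y')=H(y,\,2y-y'-ay^+)$;
\item[(ii)] $0\le\partial_{y'}\Psi(y,y')\le ay^+$ almost everywhere;
\item[(iii)] $H(y,y')\ge c_0\big((y'-y)^2+(y^+)^2+((y')^+)^2\big)$, with $c_0=c_0(m)>0$.
\end{enumerate}
\end{lemma}
For example, $\Psi(y,y')=2y^+(y')^+$ when $m=2$.

\begin{proof}
Now $\varphi=\pi/m$. Let $v_k=(S_k,S_{k+1})$ for $-1\le k\le m$. These vectors turn clockwise through $v_{-1}=(-1,0)$, $v_0=(0,1)$, $v_{m-1}=(1,0)$ and $v_m=(0,-1)$. For $0\le k\le m$ and $\alpha,\alpha'\ge0$, define
\[
H(\alpha v_k+\alpha'v_{k-1})=\tfrac12(\alpha+\alpha')^2 .
\]
On the negative quadrant let $H=\frac12(y'-y)^2$. Then $H$ is continuous and piecewise quadratic, and it equals $\frac12(y'-y)^2$ off the open positive quadrant. It is symmetric, because exchanging coordinates sends $v_k$ to $v_{m-1-k}$.

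The map $(y,y')\mapsto(y',2y'-y-a(y')^+)$ preserves $H$. For $y'\le0$ this is immediate. For $y'\ge0$ the map is linear and sends $v_k$ to $v_{k+1}$. Together with symmetry, this gives (i).

In the $k$th cone, $1\le k\le m-1$, we have $\alpha=S_ky-S_{k-1}y'$ and $\alpha'=S_ky'-S_{k+1}y$. Hence
\[
\partial_{y'}\Psi=(\alpha+\alpha')(S_k-S_{k-1})-(y'-y)=\alpha(2S_k-S_{k-1}-S_{k+1})=a\alpha S_k .
\]
Since $y=\alpha S_k+\alpha'S_{k-1}$, this lies in $[0,ay]$. This proves (ii), and also $\Psi\ge0$. On the closed positive quadrant, (iii) holds because $H$ is continuous, $2$-homogeneous and positive away from the origin. Elsewhere it holds because $y^+,(y')^+\le|y'-y|$.
\end{proof}

\section{The bias at an elastic ratio}\label{app:upper}
We write $\lesssim$ for an inequality up to a constant depending only on $m$, and $\gamma$ for the standard Gaussian density. We may assume that $\beta$ is below a small constant, since Theorems \ref{thm:upper} and \ref{thm:mixing} are trivial otherwise. Section \ref{sec:prelim} does not use elasticity. With $c_1=1$ there, its constants are uniform for $a$ in a compact subset of $(0,4)$.

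\subsection{Preliminaries}\label{sec:prelim}
Let $\rho$ be the signed distance to $\partial\cS$, negative inside $\cS$. It is convex, because $\rho(x)=\max_{|v|=1}(\ip vx-\max_{z\in\cS}\ip vz)$. Let $\nn(x)$ be a measurable maximiser. It is a unit subgradient of $\rho$, and $x-\operatorname{proj}_{\cS}x=\rho^+\nn$.

Let $W=f+g_0^\lambda$, shifted by a constant so that $\int_{\cS}e^{-W}=1$. This function is convex and $G$-Lipschitz, and its gradient is $(L_f+1/\lambda)$-Lipschitz. Since $0\le g_0-g_0^\lambda\le\lambda G^2/2$, we have $\pi=e^{-W+O(\beta^2)}$ on $\cS$.

The optimality condition gives $\operatorname{prox}_g^\lambda(x)=\operatorname{proj}_{\cS}(x-\lambda v)$ for a subgradient $v$ of $g_0$. If $\rho(x)\le-\lambda G$, then $\operatorname{prox}_{g_0}^\lambda(x)$ lies in $\cS$ and so equals $\operatorname{prox}_g^\lambda(x)$. Therefore
\begin{equation}\label{eq:force}
F=-\lambda^{-1}\rho^+\nn-b,\qquad |b|\le G,\qquad b=\nabla W\ \text{ on }\{\rho\le-\lambda G\}.
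\end{equation}

The function $V(t)=\int_{\{\rho\le t\}}e^{-W}$ is non-decreasing, and it is log-concave by Pr\'ekopa's theorem. We have $\{\rho\le t\}\subset(1+t/r)\cS$ for $t\ge0$, and $(1-t/r)\cS\subset\{\rho\le-t\}$ for $0\le t\le r$. These dilations change $W$ by at most $GRt/r$ on $\cS$, so
\begin{equation}\label{eq:V}
V(0)=1,\qquad V(t)\le e^{Bt},\qquad V(-t)\ge1-Bt\qquad(t\ge0).
\end{equation}

For a constant $c_1>0$, fixed in \eqref{eq:dom} below, put
\[
\Xi=W+c_1(\rho^+/h)^2,\qquad \nu=e^{-\Xi}.
\]
Integrating over the level sets of $\rho$, and using \eqref{eq:V} and $V(hy)-1\le\beta ye^y$, we get
\begin{equation}\label{eq:layer}
\int_{\{\rho>-\lambda G\}}e^{c_1(\rho^+/h)^2/2}\,\nu\lesssim\beta,
\qquad\text{and hence}\qquad \|\nu-\pi\|_{L^1}\lesssim\beta,\qquad\int|\nabla\nu|\lesssim B .
\end{equation}
Also $\pi\lesssim\nu$. We record two consequences. First, integration by parts gives, for all $t\ge0$,
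\begin{equation}\label{eq:lap}
\int\nu(x)\,\E\,\Delta W(x+tZ)\,dx\le G\int|\nabla\nu|\lesssim GB .
\end{equation}
Second, $\E\|\nu(\cdot-tZ)-\nu\|_{L^1}\le t\int|\nabla\nu|$. So for $(X,Z)\sim\pi\otimes\gamma$ and $0\le t\lesssim h$,
\begin{equation}\label{eq:shift}
\TV{\operatorname{Law}(X+tZ,Z)-\pi\otimes\gamma}\lesssim\beta .
\end{equation}

\begin{lemma}\label{lem:first}
If $a(1+\lambda L_f)<4$ and $x_0\sim\pi$, then the law of $(x_0,p_0)$ in \eqref{eq:leap} is within $O(\beta)$ of $\pi\otimes\gamma$ in total variation.
\end{lemma}
\begin{proof}
Let $t=s\omega_1\tau/2\lesssim h$, so that $ht/2=a\lambda/4$. By \eqref{eq:force}, \eqref{eq:V} and \eqref{eq:shift}, outside an event of probability $O(\beta)$ we have $p_0=A(Z)-\frac h2\nabla W(x_0)$, where
\[
A(z)=z-\tfrac h2\big(\nabla W(x_0+tz)-\nabla W(x_0)\big).
\]
The Jacobian $DA=I_d-\frac{a\lambda}4\nabla^2W$ is symmetric, with eigenvalues in a compact subset of $(0,1]$. So $A$ is a bi-Lipschitz bijection with $|A(z)|\le|z|$. The overlap of the law of $A(Z)$ with $\gamma$ is
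\[
\int\min\big(\gamma(z),\gamma(A(z))\det DA(z)\big)\,dz\ \ge\ \E\det DA(Z)\ \ge\ 1-\frac{a\lambda}4\,\E\,\Delta W(x_0+tZ).
\]
By \eqref{eq:lap}, its average over $x_0$ is $1-O(\beta^2)$. The translation by $\frac h2\nabla W(x_0)$ costs a further $O(hG)$.
\end{proof}

We call a trajectory \emph{ideal} if it follows the last two equations of \eqref{eq:leap} from $(x_0,p_0)\sim\pi\otimes\gamma$. The lemma applies under the hypotheses of Theorems \ref{thm:upper} and \ref{thm:mixing}, since $a_m\le2$.

\subsection{An almost invariant density}
Let $a=a_m$. For $\ell>0$ and $\xi\in\R$, define
\begin{align*}
\Theta_{\ell,\xi}(x,p)&=\gamma(p)\exp\Big\{-W(x)-\xi\ip{\nabla W(x)}p-\Psi\Big(\frac{\rho(x)}\ell,\ \frac{\rho(x)}\ell+\ip{\nn(x)}p\Big)\Big\},\\
\tilde\Theta_{\ell,\xi}(x,p)&=\gamma(p)\exp\Big\{-W(x)-\xi\ip{\nabla W(x)}p-\Psi\Big(\frac{\rho(x)}\ell,\ \frac{\rho(x+\ell p)}\ell\Big)\Big\}.
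\end{align*}
Convexity of $\rho$ and Lemma \ref{lem:psi}(ii) give $\tilde\Theta_{\ell,\xi}\le\Theta_{\ell,\xi}$. The parameter $\xi$ accounts for the damping. We set $\xi_0=0$ and $\xi_j=\xi_{j-1}+k_j-h_{j-1}$, so that $|\xi_j|\lesssim\eta\tau$.

Suppose that $\ell\asymp h$ and $|\xi|G\lesssim1$. By Lemma \ref{lem:psi}(iii), if $c_1$ is small enough and $C$ is large enough, then
\begin{equation}\label{eq:dom}
\Theta_{\ell,\xi}(x,p)\lesssim\nu(x)\,\gamma_x(p),\qquad \gamma_x=\mathcal N(0,I_d+C\,\Pi_x).
\end{equation}
Here $\Pi_x$ is the orthogonal projection onto the span of $\nn(x)$ and $\nabla W(x)$. Its rank is at most two, so the constant does not depend on $d$.

The next lemma contains all the geometry that we need.

\begin{lemma}\label{lem:curv}
If $\ell\asymp h$ and $|\xi|G\lesssim1$, then $\iint(\Theta_{\ell,\xi}-\tilde\Theta_{\ell,\xi})\lesssim\beta^2\log(1/\beta)$.
\end{lemma}
\begin{proof}
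Let $D(x,v)=\rho(x+v)-\rho(x)-\ip{\nn(x)}v$, which is non-negative and convex in $v$. By Lemma \ref{lem:psi}(ii) and \eqref{eq:dom},
\[
\Theta_{\ell,\xi}-\tilde\Theta_{\ell,\xi}\lesssim\one_{\rho>0}\,(1+\rho/h)\,\nu(x)\gamma_x(p)\min\big(1,D(x,\ell p)/h\big).
\]
For $p\sim\gamma_x$, choose an independent centred Gaussian vector $Y$ such that $\ell p+Y$ has the law of $\sigma Z$, where $\sigma\asymp h$ does not depend on $x$. By convexity, at least one of $D(x,\ell p\pm Y)$ is at least $D(x,\ell p)$. So, at the cost of a factor two, it suffices to bound
\begin{equation}\label{eq:curv1}
\int_{\{\rho>0\}}(1+\rho/h)\,\nu(x)\,\E\min\big(1,D(x,\sigma Z)/h\big)\,dx .
\end{equation}

Let $\Lambda=C\sqrt{\log(1/\beta)}$ with $C$ large. By \eqref{eq:layer}, the three regions $\rho>\Lambda h$, $|\ip{\nn}Z|>\Lambda$ and $\sigma|\ip{\nabla W}Z|>1$ contribute $O(\beta^2)$. Outside them, $\hat\rho=\rho(x)+\sigma\ip{\nn(x)}Z$ satisfies $|\hat\rho|\lesssim\Lambda h$, and so
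\[
\min\big(1,D(x,\sigma Z)/h\big)\le\frac1h\int_{|u|\le C'\Lambda h}\one\{\hat\rho\le u<\rho(x+\sigma Z)\}\,du .
\]
Hence \eqref{eq:curv1} is $\lesssim\beta^2+\Lambda^2\sup_{|u|\le C'\Lambda h}J(u)$, where
\[
J(u)=\int\E\Big[e^{-W(x)-\sigma\ip{\nabla W(x)}Z}\big(\one\{\hat\rho\le u\}-\one\{\rho(x+\sigma Z)\le u\}\big)\Big]dx .
\]
In the first term we complete the square in $Z$. In the second we use $W(x)+\sigma\ip{\nabla W(x)}Z\le W(x+\sigma Z)$ and translation invariance. With $Z_1\sim\mathcal N(0,1)$, this gives
\[
J(u)\le e^{\sigma^2G^2/2}\,\E\,V(u+\sigma^2G+\sigma Z_1)-V(u).
\]

For small $\beta$ we have $|u|\le1/(4B)$. Let $B'\ge0$ be a supergradient of $\log V$ at $u$. It is at most the slope of the chord over $[-1/(2B),-1/(4B)]$, so $B'\le4B\log2$ by \eqref{eq:V}. Since $V(u+v)\le V(u)e^{B'v}$ for all real $v$,
\[
J(u)\le V(u)\big(e^{\sigma^2(G+B')^2/2}-1\big)\lesssim\beta^2.\qedhere
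\]
\end{proof}

\begin{proposition}\label{prop:main}
Let $a=a_m$ and $\eta\tau G\le1$. For the ideal trajectory there is an event $\cG$, on an enlarged probability space, with
\[
\Prob(\cG^c)\lesssim\beta+s\beta^2\log(1/\beta)+\eta\delta GB ,
\]
such that the following holds for $0\le j<s$. Restricted to $\cG$, the law of $(x_j,p_j)$ has density at most $\tilde\Theta_{h_j,\xi_j}$, and that of $(x_{j+1},-p_j)$ has density at most $\Theta_{h_j,h_j-\xi_j}$.
\end{proposition}
\begin{proof}
Suppose that a state $z$ has a sub-probability density at most $\Theta$, and that we apply a volume-preserving bijection $\phi$. Kill the trajectory with probability $(1-\Theta'(\phi z)/\Theta(z))^+$. The survivors then have density at most $\Theta'$, and the mass lost is at most
\[
\int(\Theta-\Theta'\circ\phi)^+\le\int\Theta\,\Big(\log\frac{\Theta}{\Theta'\circ\phi}\Big)^+ .
\]
We first pass in this way from $\pi\otimes\gamma$ to $\Theta_{h_0,0}$, and lose $O(\beta^2)$. We then repeat the three steps below, and let $\cG$ be the event of survival. Put $\bar\xi=h+\eta\tau$, so that $\bar\xi G\lesssim1$.

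\emph{Step 1: from $\Theta_{h_j,\xi_j}$ to $\tilde\Theta_{h_j,\xi_j}$.} The map is the identity, and the loss is $O(\beta^2\log(1/\beta))$ by Lemma \ref{lem:curv}.

\emph{Step 2: the position update.} Write $\ell=h_j$, $\xi=\xi_j$ and $x'=x+\ell p$. We apply $(x,p)\mapsto(x',-p)$ and pass from $\tilde\Theta_{\ell,\xi}$ to $\Theta_{\ell,\ell-\xi}$. Convexity gives
\[
W(x')-\ell\ip{\nabla W(x')}p\le W(x),\qquad \rho(x')-\ell\ip{\nn(x')}p\le\rho(x).
\]
Since $\Psi$ is symmetric and monotone, the logarithm of the ratio of the two densities is at most
\[
\xi\ip{\nabla W(x')-\nabla W(x)}p\le\frac{|\xi|}\ell\big(W(x+2\ell p)-W(x)-2\ell\ip{\nabla W(x)}p\big).
\]
The last bracket is convex in $p$. By Jensen's inequality, its mean under $\gamma_x$ is at most
\[
\E W(x+2\sigma Z)-W(x)=\int_0^{2\sigma}t\,\E\,\Delta W(x+tZ)\,dt,
\]
with $\sigma$ as in Lemma \ref{lem:curv}. By \eqref{eq:dom} and \eqref{eq:lap}, the loss is $O(\bar\xi G\beta)$.

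\emph{Step 3: the momentum update.} At $x=x_j$, with $q=-p_{j-1}$, we apply
\[
q\mapsto p=-q-k_jb-ay^+\nn,\qquad y=\frac{k_j\rho}{a\lambda}.
\]
We pass from $\Theta_{h_{j-1},\xi'}$ to $\Theta_{h_j,\xi_j}$, where $\xi'=h_{j-1}-\xi_{j-1}=k_j-\xi_j$.

If $\rho\le-\lambda G$, then $b=\nabla W$ and both $\Psi$ terms vanish. The terms linear in $q$ cancel, and the logarithm of the ratio equals $k_j(k_j/2-\xi_j)|\nabla W|^2=O(\bar\xi G\beta)$.

Now let $\rho>-\lambda G$, and put $p^\circ=-q-ay^+\nn$. Lemma \ref{lem:psi}(i) gives the exact identity
\[
\tfrac12|p^\circ|^2+\Psi\big(y,y+\ip{\nn}{p^\circ}\big)=\tfrac12|q|^2+\Psi\big(y,y+\ip{\nn}q\big).
\]
Apart from the common term $W(x)$, the two actual exponents differ from these expressions in three ways. The momentum is $p=p^\circ-k_jb$. There are terms $\xi_j\ip{\nabla W}p$ and $\xi'\ip{\nabla W}q$. Finally, $y$ is replaced inside $\Psi$ by $\rho/h_j$ or $\rho/h_{j-1}$, both of which equal $y(1+O(\eta/s))$ by \eqref{eq:coef}. Since $|\nabla\Psi(y,y')|\lesssim y^++(y')^+$, the logarithm of the ratio is
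\[
\lesssim(\bar\xi G+\eta/s)\,\big(1+\rho^+/h+|\Pi'q|\big)^2,
\]
where $\Pi'$ projects onto the span of $\nn$, $b$ and $\nabla W$. By \eqref{eq:dom} and \eqref{eq:layer}, the loss in Step 3 is $O(\beta(\bar\xi G+\eta/s))$.

Summing over the stages finishes the proof, because $s\bar\xi G\beta\le s\beta^2+2\eta\delta GB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $\eta\delta GB\le1$, and then $(\eta\tau G)^2\le\eta\delta GB\le1$. By Lemma \ref{lem:first} it suffices to treat the ideal trajectory. By Proposition \ref{prop:main}, the law of $x_s$ restricted to $\cG$ has density at most $e^{-W+O(\bar\xi^2G^2)}$ on $\cS$. By \eqref{eq:dom} and \eqref{eq:layer}, its mass outside $\cS$ is $O(\beta)$. Hence
\[
\Prob(x_s\in A)-\pi(A)\lesssim\Prob(\cG^c)+\beta+\bar\xi^2G^2
\]
for every measurable $A$, and $\bar\xi^2G^2\lesssim\beta^2+\eta\delta GB$.
\end{proof}

\section{The bias at the other ratios}\label{app:lower}
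\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the limit considered, $\lambda\to0$ and $\beta=o(\tau)$. By Lemma \ref{lem:first} we may use the ideal trajectory. Its updates preserve volume, so the density of the state at any stage is $\pi(x_0)\gamma(p_0)$, where $(x_0,p_0)$ is found by running the recursion backwards.

Almost every $z\in\partial\cS$ has a unique outer normal $\nn$. The convex function $\rho$ is differentiable at such a point, so
\begin{equation}\label{eq:blow}
\rho(z+v)=\ip{\nn}v+o(|v|),\qquad \nn(z+v)\to\nn\qquad(v\to0).
\end{equation}
While the stages stay in $\cS$, the momentum changes by $O(\tau G)=o(1)$ in total.

Let $I\subset(0,\infty)$ be a finite union of bounded open intervals. Put $A_\tau=\{-\rho/\tau\in I\}$ and $\Sigma=\int_{\partial\cS}\pi\,d\mathcal H^{d-1}$. We use the coordinates $x=(1-\tau u)z$, in which
\[
dx=\tau(1-\tau u)^{d-1}\ip z{\nn}\,du\,d\mathcal H^{d-1}(z).
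\]
Here $-\rho(x)/\tau\to y:=u\ip z{\nn}$ and $-\rho(x)/\tau\ge ur$. Dominated convergence gives $\pi(A_\tau)/\tau\to\Sigma|I|$. We bound $\Prob(x_s\in A_\tau)$ from below by counting two disjoint classes of trajectories.

\emph{Trajectories that stay in $\cS$.} Parametrise them by $(x_s,p_{s-1})=((1-\tau u)z,p)$. Suppose that $y\in I$ and $y+\ip{\nn}p>0$. By \eqref{eq:blow} and backward induction, all the stages lie in $\cS$ for small $\tau$, and $\pi(x_0)\gamma(p_0)\to\pi(z)\gamma(p)$. By Fatou's lemma this class contributes at least
\[
\tau\Sigma\int_I\big(1-\bar\Phi(y)\big)\,dy-o(\tau).
\]

\emph{Trajectories that leave $\cS$.} Let $x_{j+1}$ be the first stage outside $\cS$. Write $p_j=p$ and $x_j=z-(1-\theta)h_jp$, where $z\in\partial\cS$, $\theta\in(0,1)$ and $w=\ip{\nn}p>0$. For fixed $p$ this parametrisation is injective, and $dx_j=h_jw\,d\theta\,d\mathcal H^{d-1}(z)$. Encode $j$ by $t\in(0,1)$ through $\sum_{i<j}h_i\le t\tau<\sum_{i\le j}h_i$. The sum over $j$ with weights $h_j$ then becomes $\tau\int_0^1dt$.

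Fix $(z,p,\theta,t)$. As before, the backward trajectory lies in $\cS$ for small $\tau$, and its density tends to $\pi(z)\gamma(p)$. In the forward direction $s-j\to\infty$. By \eqref{eq:force}, \eqref{eq:coef} and \eqref{eq:blow}, for each fixed $i$,
\[
\frac{\rho(x_{j+i})}{h_jw}\to y_i,\qquad p_{j+i}\to p+(y_{i+1}-y_i-1)\,w\nn,
\]
where $(y_i)$ solves \eqref{eq:flat} with ratio $a_*$. Choose $i\ge2$ with $y_i<0$. At that stage the particle is inside $\cS$, with normal velocity $-\chi(\theta)w+o(1)$. By \eqref{eq:blow} and induction, all later stages lie in $\cS$, and
\[
-\rho(x_s)/\tau\to\chi(\theta)\,w\,(1-t).
\]
Under the measure $w(2\pi)^{-1/2}e^{-w^2/2}\,dw\,dt$, the variable $w(1-t)$ has density $\bar\Phi$ on $(0,\infty)$. By Fatou's lemma and Proposition \ref{prop:flat}, this class contributes at least
\[
\tau\Sigma\int_I\E\big[\chi^{-1}\bar\Phi(y/\chi)\big]\,dy-o(\tau).
\]

Adding the two classes and subtracting $\pi(A_\tau)$ gives $\liminf\TV{\pi P-\pi}/\tau\ge\Sigma\int_Iq_{a_*}$. Letting $I$ exhaust the open set $\{y>0:q_{a_*}(y)>0\}$ proves \eqref{eq:lower}. The function $q_{a_*}$ is continuous and has integral zero. If $\chi_{a_*}>1$, then $q_{a_*}(0)<0$ by \eqref{eq:q0}, so $c(a_*)>0$.

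For the last assertion, a subsequence argument leaves only the case where $s$ is fixed and $\delta\to0$. Here we use the true iteration, with $x_0=(1-\tau u)z$ and $w=\ip{\nn}Z$. As long as they lie in $\cS$, the points at which $F$ is evaluated have the form $x_0+t\tau Z+o(\tau)$ with $0\le t\le t_*$, for some $t_*=t_*(s,\eta)<1$. For the first evaluation this holds because $s\omega_1\tau/2=\omega_0h_0/2\le\frac34\tau$. If $t_*w<y<w$, then for small $\tau$ all these points lie in $\cS$, while $x_s\notin\cS$. Fatou's lemma gives $\liminf\pi P(\cS^c)/\tau>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
If both $x$ and $x+\tau Z$ lie in $\cS$, then every evaluation point lies on the segment between them, and the iteration returns $x+\tau Z$.

(i) It follows that $P(x,\cdot)\ge\kappa\pi$ for $x\in\cS$, with $\kappa>0$ independent of $s$. Let $\hat P(x,\cdot)$ equal $P(x,\cdot)$ for $x\in\cS$ and $\pi$ otherwise. This kernel contracts total variation by the factor $1-\kappa$. With $\mathcal D=\TV{\pi P-\pi}$, we get $\TV{\pi\hat P^k-\pi}\le\mathcal D/\kappa$. Started from $\mu$, the two chains agree until they first leave $\cS$, and this happens within $k$ steps with probability at most $kM\mathcal D/\kappa$. Thus
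\[
\TV{\mu P^k-\pi}\le(1-\kappa)^k+(1+kM)\mathcal D/\kappa .
\]
Theorem \ref{thm:upper} gives $\mathcal D=O(s^{-1}\log s)$. Take $n\asymp\log(1/\varepsilon)$ and $s\asymp\varepsilon^{-1}\log^2(1/\varepsilon)$.

(ii) By \eqref{eq:two} and Theorem \ref{thm:lower}, $c\sqrt\delta\le2\varepsilon$. The chain coincides with a Gaussian random walk until that walk leaves $\mathbb B(r/2)$. By Doob's inequality, this happens within $n$ steps with probability at most $32nd\delta/r^2$. Since $\pi(\mathbb B(r/2))\le1/2$ and $\varepsilon\le1/4$, that probability must be at least $1/4$. Hence $n\ge r^2/(128d\delta)=\Omega(\varepsilon^{-2})$.
\end{proof}

\section{Explicit bound for the mixing time}\label{app:mixing}
We use three known results.
\begin{enumerate}
\item[(R1)] Two log-concave probability measures at total-variation distance at most $1/2$ have Poincar\'e constants within a universal factor of each other \cite{Mil}.
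\item[(R2)] Let $\bar\nu\propto e^{-\Xi}$ be a probability measure, with $\Xi$ convex and $\nabla\Xi$ Lipschitz, and let $L=\Delta-\ip{\nabla\Xi}{\nabla}$. For $w$ in the domain of $L$, $\|\nabla^2w\|_{L^2(\bar\nu)}\le\|Lw\|_{L^2(\bar\nu)}$, with the Frobenius norm on the Hessian. For bounded $u$, $\|\nabla e^{tL}u\|_\infty\le t^{-1/2}\|u\|_\infty$ \cite{BGL,DL}.
\item[(R3)] Let $Q$ be a $\pi$-reversible kernel and $0<\alpha_0<1/2$. Suppose that $\int_AQ(x,A^c)\,d\pi\ge\phi\,\pi(A)$ whenever $\alpha_0\le\pi(A)\le1/2$. If $\mu\le M\pi$, then $\TV{\mu(\frac{\mathrm{Id}+Q}2)^n-\pi}\le M\alpha_0+Me^{-n\phi^2/8}$ \cite{LS}.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
Here $h_j=k_j=h$ and $\xi_j=0$. Consider one ideal trajectory with $N+1$ stages. For real $t\in[0,N]$, put $p_t=p_{\lfloor t\rfloor}$ and $x_t=x_{\lfloor t\rfloor}+\{t\}hp_t$. We take $K\ge1$ and set
\[
\zeta=\beta d+N\beta^2\log(1/\beta).
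\]
Then $\zeta\gtrsim\beta B\sqrt{C_P}$, and the event $\cG$ of Proposition \ref{prop:main} has $\Prob(\cG^c)\lesssim\zeta$. The implicit constants in Steps 1--4 do not depend on $K$.

\emph{Step 1: the law at intermediate times.} By Proposition \ref{prop:main}, \eqref{eq:dom}, \eqref{eq:layer} and \eqref{eq:shift},
\begin{equation}\label{eq:close}
\TV{\operatorname{Law}(x_t,p_t)-\pi\otimes\gamma}\lesssim\zeta .
\end{equation}
Restricted to $\cG$, the density of $(x_t,p_t)$ at $(x,p)$ is at most $\tilde\Theta_{h,0}(x-\theta hp,p)$, where $\theta=\{t\}$. We bound $W$ and $\rho$ from below by their tangents at $x$. With $y=\rho(x)/h$ and $p_{\nn}=\ip{\nn(x)}p$, the monotonicity of $\Psi$ bounds this density by
\begin{equation}\label{eq:dom2}
\gamma(p)\exp\big\{-W(x)+\theta h\ip{\nabla W(x)}p-\Psi\big(y-\theta p_{\nn},\,y+(1-\theta)p_{\nn}\big)\big\}\lesssim\nu(x)\gamma_x(p).
\end{equation}
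The last inequality follows from Lemma \ref{lem:psi}(iii), because $y$ lies between the two arguments of $\Psi$.

\emph{Step 2: a test function.} Let $A\subset\cS$ have $\alpha=\pi(A)\le1/2$. Let $\bar\nu$ be the normalisation of $\nu$, and write $\|\cdot\|$ for the norm of $L^2(\bar\nu)$. By (R1), the Poincar\'e constant $C_\nu$ of $\bar\nu$ is $O(C_P)$. Put
\[
u=\one_A-\bar\nu(A),\qquad w=\int_0^{C_\nu}e^{tL}u\,dt .
\]
Then $-Lw=u-e^{C_\nu L}u$ and $\|e^{C_\nu L}u\|\le\|u\|/e$. Using (R2) and $\|\nabla w\|^2=-\int wLw\,d\bar\nu$, we obtain
\begin{equation}\label{eq:w}
\|\nabla^2w\|\le\|Lw\|\lesssim\sqrt\alpha,\qquad\|\nabla w\|\lesssim\sqrt{C_P\alpha},\qquad\|\nabla w\|_\infty\lesssim\sqrt{C_P}.
\end{equation}
Define
\[
\mathcal A(x,p)=\ip p{\nabla^2w\,p}-\ip{\nabla\Xi}{\nabla w}=Lw+\big(\ip p{\nabla^2w\,p}-\Delta w\big).
\]
The last bracket has mean zero under $\gamma$. Its second moment under $\gamma_x$ is $O(|\nabla^2w|^2)$, since $\Pi_x$ has rank at most two. Hence, for small $\beta$,
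\begin{equation}\label{eq:A}
\iint\mathcal A^2\,\nu\gamma_x\lesssim\alpha,\qquad-\iint\one_A\,\mathcal A\,\bar\nu\gamma\ge(1-e^{-1})\|u\|^2\ge\frac\alpha4 .
\end{equation}

\emph{Step 3: an identity along the trajectory.} Let $\Gamma_t=\ip{\nabla w(x_t)}{p_t}$. Almost surely, $\nabla w$ is absolutely continuous on each segment of the trajectory. Adding the jumps at integer times gives
\begin{equation}\label{eq:ident}
\Gamma_N-\Gamma_0=h\int_0^N\big(\mathcal A(x_t,p_t)+\mathcal R_t\big)\,dt,\qquad
\mathcal R_t=\ip{\nabla\Xi}{\nabla w}(x_t)+\ip F{\nabla w}(x_{\lceil t\rceil}).
\end{equation}
We claim that $\E[|\mathcal R_t|;\cG]\lesssim\sqrt{\alpha\zeta}+\zeta$. With $v=h^{-2}\rho^+\ip{\nn}{\nabla w}$, we have
\[
\mathcal R_t=2c_1v(x_t)-a\,v(x_{\lceil t\rceil})+\ip{\nabla W-b}{\nabla w}(x_{\lceil t\rceil})
+\big[\ip{\nabla W}{\nabla w}(x_t)-\ip{\nabla W}{\nabla w}(x_{\lceil t\rceil})\big].
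\]
We estimate each term by \eqref{eq:dom2}, \eqref{eq:layer} and \eqref{eq:w}. By the definition of $L$,
\[
2c_1v=\one_{\rho>0}\big(\Delta w-Lw-\ip{\nabla W}{\nabla w}\big).
\]
Since $|\Delta w|\le\sqrt d\,|\nabla^2w|$, the Cauchy--Schwarz inequality gives $\int|v|\nu\lesssim\sqrt{\beta d\alpha}+\beta G\sqrt{C_P}$. By \eqref{eq:force}, the third term contributes $O(\beta G\sqrt{C_P})$. For the bracket, we differentiate along the segment and use \eqref{eq:lap}. It contributes at most a constant times
\[
h\int\big(\sqrt{C_P}\,\Delta W+G|\nabla^2w|\big)\,\nu\lesssim\beta G\sqrt{C_P}+\beta\sqrt\alpha .
\]
This proves the claim.

\emph{Step 4: the trajectory leaves $A$.} Let $\psi(t)=\Prob(\one_A(x_t)\ne\one_A(x_0))$ and $\bar\psi=N^{-1}\int_0^N\psi(t)\,dt$. The density of $(x_t,p_t)$ restricted to $\cG$ and the density $\bar\nu\gamma$ are both $O(\nu\gamma_x)$, and they differ by $O(\zeta)$ in $L^1$. By \eqref{eq:A} and two applications of the Cauchy--Schwarz inequality,
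\[
-\E\big[\one_A(x_0)\,\mathcal A(x_t,p_t);\cG\big]\ge\frac\alpha4-C\sqrt{\alpha\psi(t)}-C\sqrt{\alpha\zeta}.
\]
Also $\E[\one_A(x_0)|\Gamma_N-\Gamma_0|;\cG]\lesssim\alpha\sqrt{C_P}$, by \eqref{eq:dom2} and \eqref{eq:w}. Multiply \eqref{eq:ident} by $\one_A(x_0)\one_{\cG}/(Nh)$ and take expectations. Since $Nh\ge K\sqrt{C_P}$, we get
\[
\frac\alpha4\le C\Big(\frac\alpha K+\sqrt{\alpha\bar\psi}+\sqrt{\alpha\zeta}+\zeta\Big).
\]
We now fix $K$ large. Then $\bar\psi\gtrsim\alpha$ whenever $\alpha\ge K'\zeta$, for a large constant $K'$.

\emph{Step 5: integer times.} For $0\le\theta\le1$, let $Y=x_0+h\big(\frac\theta2p_0+\sqrt{1-\theta^2/4}\,Z'\big)$, with $Z'$ an independent standard Gaussian vector. The pair $(x_0,Y)$ has the law of $(x_0,x_1)$. By \eqref{eq:shift}, so does $(x_\theta,Y)$, up to $O(\beta)$. Hence $\psi(\theta)\le2\psi(1)+O(\beta)$. For integers $0\le j<N$, \eqref{eq:close} gives
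\[
\psi(j+\theta)\le\psi(j)+\psi(\theta)+O(\zeta),\qquad\psi(1)\le\psi(j)+\psi(j+1)+O(\zeta).
\]
Averaging yields $\bar\psi\le\frac5N\sum_{s=1}^N\psi(s)+O(\zeta)$. After enlarging $K'$,
\begin{equation}\label{eq:flow}
\frac1N\sum_{s=1}^N\psi(s)\gtrsim\alpha\qquad\text{whenever }K'\zeta\le\alpha\le\tfrac12 .
\end{equation}

\emph{Step 6: comparison with a reversible chain.} Let $\mathcal J$ be the law of $(x_0,x_s)$, with $s$ uniform on $\{1,\dots,N\}$, and let $\mathcal J^\top$ be the law of $(x_s,x_0)$. Started from $(x_s,-p_{s-1})$, the undamped recursion retraces its path to $x_0$. The law of this starting point is within $O(\zeta)$ of $\pi\otimes\gamma$, by \eqref{eq:close} and \eqref{eq:shift}. Hence $\TV{\mathcal J-\mathcal J^\top}\lesssim\zeta$.

The measure $\min(\mathcal J,\mathcal J^\top)$ is symmetric and has marginals at most $\pi$. Putting the missing mass on the diagonal gives $\pi(dx)Q(x,dy)$ for a $\pi$-reversible kernel $Q$. This measure is within $O(\zeta)$ of $\mathcal J$. By Lemma \ref{lem:first}, it is also within $O(\zeta)$ of $\pi(dx)\frac1N\sum_sP_s(x,dy)$.

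By \eqref{eq:flow} and reversibility, after enlarging $K'$ again, (R3) applies with $\alpha_0=K'\zeta$ and $\phi\gtrsim1$. (If $K'\zeta\ge1/2$, the bound below is trivial.) The law of the lazy $Q$-chain stays below $M\pi$, so replacing each of its steps by a step of $\mathcal P$ costs $O(M\zeta)$. Therefore
\[
\TV{\mu\mathcal P^n-\pi}\le Me^{-cn}+CMn\zeta .
\]
Since $N\beta\le KB\sqrt{C_P}+1$, we have $\zeta\lesssim(d+B\sqrt{C_P})\beta\log(1/\beta)$. This proves the first assertion.

For the second, take $n\asymp\log(2M/\varepsilon)$. All the requirements on $h$ can be met with
\[
\frac1h=\tilde O\Big(\sqrt{L_f}+\frac{MB(d+B\sqrt{C_P})}\varepsilon\Big).
\]
The number of evaluations is at most $nN\le n(1+K\sqrt{C_P}/h)$, which is the stated bound.
\end{proof}

\end{document}
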